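\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\st}[1]{\langle #1\rangle}

\begin{document}
\title{How Much Can One Miner Extract?\\ Tight Bounds for Absolute Commitments\\ in a Uniform-Price Market for Block Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Much Can One Miner Extract?}
\institute{}
\maketitle

\begin{abstract}
Landis and Schwartzbach showed that a miner who commits absolutely, that is, conditionally on the commitments of others, can extract the whole value of one user's transaction. We determine how far this attack scales when block space is scarce. In our model, $m\geq 2$ patient users, who make no commitments, each want one slot of value $1$, and $n\geq 2m-1$ miners each offer one slot at a uniform clearing price. Miners have no collateral and can pay each other only out of their sales. As the unit of currency tends to zero, the payoffs in all pure subgame perfect equilibria converge to a single vector. The users lose their entire surplus, and the first miner to commit, who owns just one slot, receives $m-1\pm O(1/m)$. This cannot be improved to full extraction: whatever the first miner deploys, the second secures $1-O(1/m)$, and each of the first $m$ miners secures a positive amount.
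\end{abstract}

\section{Introduction}
A user of a decentralized exchange depends on a miner to place their transaction in a block. The miner can exploit this position to take part of the value of the transaction, known as \emph{miner extractable value} (MEV) \cite{flash}. Competition should protect the user, since a transaction that one miner refuses can be included by the next. Landis and Schwartzbach \cite{popsicle} showed that this protection fails when agents have \emph{absolute commitments} \cite{has}, which are irrevocable contracts that can read the contracts of other agents. Their `popsicle game', in which miners are vendors, has an equilibrium where the first vendor takes the whole value of the buyer.

Their game has one buyer, and the attack depends on this. The first vendor can serve the entire market, so their threat to sell for free leaves nothing for a competitor. When many users are waiting, one vendor can serve only a few of them. A competitor can then ignore the threat and enjoy the high price that others maintain, or even organize a rival cartel. This raises the following question.

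\begin{quote}
\em How much of a large market can a miner with a single slot extract by committing first?
\end{quote}

We give a tight answer (\cref{thm:main}) for $m\geq2$ buyers and $n\geq 2m-1$ vendors with one popsicle each. We assume that buyers are indifferent to delay and do not commit, that all popsicles sell at one clearing price, and that vendors can transfer their revenue but have no other funds. We consider pure strategies and let the unit of currency tend to zero. Without commitments, the vendors then earn nothing. With commitments, they take the entire surplus $m$ in \emph{every} equilibrium. For large $m$ they divide it, in the order of commitment, approximately as
\[
m-1,\qquad 1,\qquad \frac{2!}{m},\qquad \frac{3!}{m^2},\qquad \frac{4!}{m^3},\qquad\ldots
\]
Thus the first vendor collects almost all the revenue of the other vendors' sales, although they cannot hold the price up or force it down on their own. On the other hand, full extraction, as in \cite{popsicle}, is impossible for every $m\geq2$.

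The proof reduces the $n$ nested commitments to a two-player game in which two coalitions recruit vendors on credit. Roughly, we show that in the early stages of this game a lead of one vendor wins almost the whole market. The attack needs finely graded prices. If all vendors are limited to the two prices $0$ and $1$ that are used in \cite{popsicle}, the first vendor's take falls to $1$ (\cref{prop:coarse}).

These are results about a stylized model. We do not claim that the contracts can be deployed on an existing blockchain.

\subsection{Related Work}
Our model of commitments is that of Hall-Andersen and Schwartzbach \cite{has}. It has been applied to escrow mechanisms \cite{aamas}, to auctions \cite{ecai}, and to the popsicle game \cite{popsicle}, which is the closest work to ours. We borrow two ideas from these papers. Contracts that require each later agent to deploy a prescribed contract appear in \cite{ecai}, where bidders conspire to obtain one of several items cheaply. Payments between vendors that make compliance strictly profitable are suggested at the end of \cite{popsicle}. Both papers exhibit a particular equilibrium, and in neither does the attacker gain more than the value of one item.

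Conditional commitments go back to Howard's metagames \cite{howard}. When made simultaneously they lead to folk theorems with many equilibrium payoffs \cite{tennenholtz,kalai,reaction}, whereas our limiting payoffs are unique. Sauerberg and Oesterheld \cite{transfers} study commitments to actions and outcome-dependent transfers, and Babaioff et al.\ \cite{sellers} determine the revenue of a seller who commits to a mechanism before one competitor. In both, a commitment does not read later commitments.

That outsiders free ride on a cartel is a classical obstacle to monopolization \cite{stigler,kamien}. Iaryczower and Oliveros \cite{loyalty} study principals who compete for agents one at a time, and Chen and Z\'apal \cite{votes} show that a leader can buy votes cheaply with contingent promises. In these models the principals are fixed, while here any agent may become a principal. Our auxiliary game resembles the race of Harris and Vickers \cite{race}, where a lead can also be decisive, and the bidding games of Lazarus et al.\ \cite{richman}. It differs in that bids are debts, to be paid from revenue that depends on the outcome of the race.

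\section{Our Scenario: Congestion and Popsicles}
As in \cite{popsicle}, a vendor is a miner of one of the upcoming blocks, and a popsicle is a slot for a transaction. We now suppose that a crowd of $m$ buyers arrives and that each vendor stocks only one popsicle. We can also think of a buyer as one block's worth of transactions, so that $m$ is the length of the backlog. The assumption $n\geq 2m-1$ then says that about half of the available space, or less, is needed.

A miner controls their price by setting a floor on what they will accept. When cheap slots are scarce, users compete for them with higher fees or slippage, until these slots cost as much as the last slot that is needed. We therefore let all popsicles sell at the $m$th lowest floor. For $m=1$ this is the rule of \cite{popsicle} with discount factor $d=1$. We set the inefficiency parameter $\alpha$ of \cite{popsicle} to zero, and so we leave out the buyer's side payment, whose role there is to avoid that inefficiency.

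\subsection{Formal Model}
Fix $m\geq2$, $n\geq 2m-1$, and a unit of currency $\delta$ such that $1/\delta$ is a positive integer. The game $G$ is played by the vendors $1,\ldots,n$ in two stages.
\begin{enumerate}
\item The vendors simultaneously choose \emph{asks} in $\{0,\delta,\ldots,1\}$. The \emph{price} $x$ is the $m$th lowest ask. The $m$ vendors with the lowest asks sell and each receive revenue $x$. Ties are broken by any fixed rule.
\item Having seen the sales, the vendors simultaneously make transfers to each other. Transfers are nonnegative multiples of $\delta$, and no vendor can pay out more than their own revenue.
\end{enumerate}
The utility $u_i$ of vendor $i$ is their revenue, plus transfers received, minus transfers made. Hence $u_i\geq0$ and $\sum_i u_i=mx\leq m$. Each buyer keeps $1-x$. Throughout, an \emph{equilibrium} is a subgame perfect equilibrium in pure strategies, and $z_+=\max\{z,0\}$.

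\begin{theorem}[Vanilla Setting]
In every equilibrium of $G$, no transfers are made and the price is at most $\delta$.
\end{theorem}
\begin{proof}
A transfer only lowers the utility of its sender. Suppose $x\geq2\delta$. As $n>m$, some vendor does not sell. At most $m-1$ asks are below $x$, so by asking $x-\delta$ this vendor would sell at a positive price. \qed
\end{proof}

\section{A Stackelberg Attack on the Whole Market}
We now give each vendor a commitment move, which yields the game $C^1(C^2(\cdots C^n(G)))$ of \cite{has,popsicle}. The vendors deploy contracts $c_1,\ldots,c_n$ in this order, each seeing the earlier ones. The contract $c_k$ is a function that maps the later contracts $(c_{k+1},\ldots,c_n)$ to a pure strategy of vendor $k$ in $G$. In the language of \cite{has}, it is a cut that leaves one move in each information set. The resulting game is finite and has perfect information, so it has an equilibrium. Since the tie-breaking rule is arbitrary, numbering the vendors in the order of commitment loses no generality.

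\begin{theorem}[Main Result]\label{thm:main}
For every $m\geq2$ there are positive numbers $w_1,\ldots,w_m$ with sum $m$ for which the following holds, where $w_j=0$ for $j>m$.
\begin{enumerate}
\item Let $n\geq2m-1$ and $\varepsilon>0$. For all sufficiently small $\delta$, every equilibrium of the game with commitments satisfies $|u_j-w_j|\leq\varepsilon$ for all $j$. Moreover, vendor $j$ obtains at least $w_j-\varepsilon$ in equilibrium play after arbitrary contracts $c_1,\ldots,c_{j-1}$.
\item If $m=2$, then $(w_1,w_2)=(\frac32,\frac12)$. As $m\to\infty$, we have $|w_1-(m-1)|=O(1/m)$ and $\sum_{j\geq3}w_j=O(1/m)$, and for every fixed $j\geq2$,
\[
w_j=\frac{(j-1)!}{m^{j-2}}\,\bigl(1+O(1/m)\bigr).
\]
\end{enumerate}
\end{theorem}

The case $m=2$ shows why the first vendor cannot take everything. Suppose vendor~2 promises $\frac12$ to vendor~3 for joining a rival cartel. If vendor~3 joins, the pair can drive the price to zero, and with this threat they keep the later vendors from undercutting. They hold the price at $1$, sell at least one popsicle, and split the revenue. If vendor~3 refuses, vendor~2 asks $0$ and earns the price $x$, leaving $x$ for everyone else. But vendor~3 refuses only if they are paid at least $\frac12$ for doing so, and then $x\geq\frac12$. The revenue that pays for a counter-bribe also pays its target. The next definition extends this reasoning to a sequence of promises.

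\subsection{The Recruitment Game}
A coalition approaches the vendors one at a time and offers each a payment. If the vendor joins, the coalition owes this amount. If the vendor refuses, they must expect at least as much elsewhere, so we treat the amount as a debt of the outsiders. We record both kinds of debt on a stack, with the most recent on top.

A \emph{stack} $T$ is a finite sequence of blocks, each either \emph{own} ($+$) or \emph{foreign} ($-$). The last block has infinite length and the others have finite nonnegative lengths. Let $D_T(s)$ be the own length within the top $s$ units of $T$. We identify stacks that have the same function $D_T$. Pushing a block of length $y$ gives the stacks $\st{+y,T}$ and $\st{-y,T}$, with
\[
D_{\st{+y,T}}(s)=\min\{s,y\}+D_T((s-y)_+),\qquad D_{\st{-y,T}}(s)=D_T((s-y)_+).
\]
A founder who wants to keep $g>0$ starts with $T_g=\st{+g,-\infty}$, for which $D_{T_g}(s)=\min\{s,g\}$. A \emph{position} $(b,a,T)$ consists of $b$ members, $a$ outsiders and a stack, where $1\leq b\leq m$, $0\leq a\leq m$, and $a,b$ are not both $m$.

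\begin{definition}[Winning Positions]
The position $(b,a,T)$ is \emph{winning} if one of the following holds.
\begin{description}
\item[(F)] $b<m$, and $D_T(s)<bs/m$ for all $s\in(0,m]$.
\item[(C)] $b=m$, and $D_T(s)<(m-a)s/m$ for some $s\in(0,m]$.
\item[(R)] $a,b<m$, and for some \emph{offer} $y\geq0$ both the \emph{own child} $(b+1,a,\st{+y,T})$ and the \emph{foreign child} $(b,a+1,\st{-y,T})$ are winning.
\end{description}
For $a<m$, let $V(b,a)$ be the supremum of the $g>0$ for which $(b,a,T_g)$ is winning, or $0$ if there are none. Let $V(b,a)=0$ for $a\geq m$, and let
\[
S(b,a)=\sum_{a'\geq a}V(b,a'),\qquad w_j=V(1,j-1).
\]
\end{definition}

Here $s$ stands for the total revenue $mx$. In (F) the coalition free rides on a price set by others, in (C) it is a cartel and sets the price, and in (R) it recruits. We will use three immediate facts.
\begin{itemize}
\item $V(m,a)=m-a$ for $a<m$.
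\item Under (F), the topmost block of positive length is foreign, so $D_T$ vanishes near $0$. In particular, $T_g$ never satisfies (F).
\item \emph{Monotonicity.} A winning position remains winning if $a$ decreases, or if $T$ is replaced by a stack with pointwise smaller $D$. This is clear for (F) and (C), and follows for (R) by induction on $2m-a-b$.
\end{itemize}

\begin{lemma}[The Attack]\label{lem:attack}
Let $j\leq m$ and $0<g<w_j$. For all sufficiently small $\delta$, vendor $j$ obtains at least $g$ in equilibrium play after any contracts $c_1,\ldots,c_{j-1}$.
\end{lemma}
\begin{proof}
The position $(1,j-1,T_g)$ is winning. This is witnessed by a finite binary tree of offers whose leaves satisfy (F) or (C). Round all offers down to multiples of $\delta$, which changes each $D_T$ by at most $n\delta$. For small $\delta$ the (F)-leaves still satisfy (F), because $D_T$ still vanishes on a fixed initial interval and the inequality has a positive margin on the rest of $[0,m]$. By continuity, each (C)-leaf has a multiple $x\in(0,1]$ of $\delta$ with
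\begin{equation}\label{eq:slack}
D_T(mx)<(m-a)x-n\delta .
\end{equation}
We say that a later vendor \emph{signs} if they deploy the contract prescribed for them, and \emph{refuses} otherwise. The \emph{members} are $j$ and the signers. The contract of every member evaluates the following procedure and performs that member's part of it.
\begin{quote}
start at the root of the tree with $k=j$\\
\textbf{while} the current node is not a leaf \textbf{do}\\
\hspace*{1.5em}increase $k$ by one, and let $y_k$ be the offer at this node\\
\hspace*{1.5em}go to the own child if $k$ signs, and otherwise to the foreign child\\
\textbf{if} the leaf satisfies (F) \textbf{then}\\
\hspace*{1.5em}all members ask $0$, and the vendors after $k$ are ignored\\
\textbf{else if} all vendors after $k$ sign \textbf{then}\\
\hspace*{1.5em}all members ask $x$, and each vendor after $k$ is owed $\delta$\\
\textbf{else}\\
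\hspace*{1.5em}all members ask $0$\\
\textbf{end}\\
pool the members' revenue; while it lasts, pay the amounts $\delta$, then pay $y_i$ to each signer $i\leq k$, latest first; give the rest to $j$
\end{quote}
The contract prescribed for a vendor depends only on which of the vendors between $j$ and them have signed, and it refers only to contracts prescribed for later vendors. These contracts are therefore well defined, by backward induction from vendor $n$. There are enough vendors, since an offer at $(b,a,T)$ goes to vendor $a+b+1\leq2m-1$.

Suppose $j$ deploys this contract, and put $y_j=g$. Call vendor $i$ \emph{short} if $u_i<y_i$. Call an outcome \emph{$k$-good} if the last short vendor among $j,\ldots,k$, if there is one, is not a member. We claim that equilibrium play gives a $k$-good outcome after every history $c_1,\ldots,c_k$ that leads to a node of the tree. For $k=j$ this says that $u_j\geq g$, which proves the lemma.

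First let the node be a leaf $(b,a,T)$. The finite blocks of $T$ belong, from the top, to the vendors $k,k-1,\ldots,j$. Let $R$ be the pool after the payments of $\delta$, and let $R'$ be the revenue of the non-members. If the leaf satisfies (F) and the price is $0$, then all utilities are $0$. The last short vendor owns the topmost block of positive length, which is foreign, so the outcome is $k$-good. In the other cases we show that the total revenue $s$ satisfies
\begin{equation}\label{eq:pool}
R>D_T(s)\qquad\text{and}\qquad R'<s-D_T(s).
\end{equation}
If the leaf satisfies (F) and the price is positive, then all members sell, so $R=bs/m$ and $R'=s-R$, which gives \eqref{eq:pool}. Now let the leaf satisfy (C). A vendor after $k$ who refuses causes $m$ asks of $0$ and gets nothing. If all sign, then at least $m$ vendors ask $x$ and at most $a<m$ ask less, so the price is $x$ and $R'\leq ax$. By \eqref{eq:slack}, the amounts $\delta$ are then paid and \eqref{eq:pool} holds. By backward induction, all vendors after $k$ do sign.

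Suppose that \eqref{eq:pool} holds and that the last short vendor $i$ is a member. Let $z$ be the depth at which the block of $i$ ends. The pool pays from the top, so $D_T(z)>R>D_T(s)$, and hence $z>s$. The refusers among $i+1,\ldots,k$ are not short, so together they receive at least $z-D_T(z)\geq s-D_T(s)>R'$. This is impossible, because members pay nothing to non-members.

Finally, consider an inner node at which vendor $k$ is about to move. By induction, each choice of $k$ leads to a $k$-good outcome. In particular, signing gives $u_k\geq y_k$. So $k$ is not short under their equilibrium choice either, and the outcome is $(k-1)$-good. \qed
\end{proof}

\subsection{Competing Coalitions}
To show that the guarantees $w_j$ exhaust the surplus, and later to estimate them, we need two complementary facts. Competing coalitions cannot all win, and two opposed coalitions cannot both lose, up to an arbitrarily small perturbation.

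\begin{lemma}[Crowding]\label{lem:crowd}
Let $(b_i,a_i,T_i)$, $i=1,\ldots,\ell$, be winning positions, where $\ell\geq1$ and $a_i\geq\min\{m,\sum_{h\neq i}b_h\}$ for all $i$. Then $\sum_iD_{T_i}(s)<s$ for some $s\in(0,m]$.
\end{lemma}
\begin{proof}
Take a counterexample that minimizes $\sum_i(2m-a_i-b_i)$. If some $b_i=m$, then position $i$ satisfies (C) at some $s$, and all the others have $a_h=m$ and satisfy (F). At this $s$ the sum is less than $(m-a_i+\sum_{h\neq i}b_h)s/m\leq s$, a contradiction. If all positions satisfy (F), then the sum vanishes near $0$, again a contradiction.

So the set $I$ of positions that fail (F) is nonempty, and each $i\in I$ satisfies (R) with some offer $y_i$. Let $y$ be the largest offer. Move one position that offers $y$ to its own child, move the rest of $I$ to their foreign children, and set $a_i=m$ for $i\notin I$. The hypotheses are preserved, and for $s\in(0,m]$ the new sum is at least
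\[
\min\{s,y\}+\sum_iD_{T_i}((s-y)_+)\geq s.
\]
This is a smaller counterexample. \qed
\end{proof}

With $\ell=1$, the lemma says that no position with an own block of length at least $m$ on top is winning. With $k+1$ copies of one position, it says that
\begin{equation}\label{eq:copies}
\text{if $a\geq kb$ and $(b,a,T)$ is winning, then $D_T(s)<\tfrac{s}{k+1}$ for some $s\in(0,m]$.}
\end{equation}

Let $\overline T$ be $T$ with own and foreign exchanged. Write $T\prec T'$ if the two stacks can be written with the same sequence of signs, with positive lengths and at least one finite block, so that each finite own block is strictly longer in $T'$ and each finite foreign block is strictly shorter in $T'$. Note that $T\prec T'$ implies $\overline{T'}\prec\overline T$.

\begin{lemma}[Duality]\label{lem:dual}
Let $1\leq a,b\leq m$, not both equal to $m$, and let $T\prec T'$. Then $(b,a,T)$ or $(a,b,\overline{T'})$ is winning.
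\end{lemma}
\begin{proof}
The statement is symmetric in the two positions. We use induction on $2m-a-b$, and suppose that neither position is winning.

In the base case we may assume $b=m$. Since (C) fails for the first position and (F) fails for the second, there is an $s\in(0,m]$ with $D_{T'}(s)\leq c\leq D_T(s)$, where $c=(m-a)s/m\in(0,s)$. Consider the own blocks that contribute to $D_T(s)$. Each has foreign length at most $s-c$ above it in $T$, and hence less than $s-c$ above it in $T'$. The top $s$ units of $T'$ contain foreign length at least $s-c$, so they contain all these blocks entirely. The blocks have total length at least $c>0$ in $T$ and are strictly longer in $T'$. Thus $D_{T'}(s)>c$, a contradiction.

Now let $a,b<m$. By symmetry, assume that the top block is own, and let it be longer by $\eta>0$ in $T'$. Let $P_1,P_2,Q_1,Q_2$ state that the following positions are winning:
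\begin{align*}
P_1(y)&:\ (b+1,a,\st{+y,T}), & Q_1(z)&:\ (a,b+1,\st{-z,\overline{T'}}),\\
P_2(y)&:\ (b,a+1,\st{-y,T}), & Q_2(z)&:\ (a+1,b,\st{+z,\overline{T'}}).
\end{align*}
As (R) fails for both positions, $P_1(y)$ and $P_2(y)$ never hold together, and neither do $Q_1(z)$ and $Q_2(z)$. Merging the two top blocks shows that $\st{+y,T}\prec\st{+z,T'}$ whenever $y,z\geq0$ and $y<z+\eta$. By induction, $P_1(y)$ or $Q_1(z)$ holds in this case. Likewise, $P_2(y)$ or $Q_2(z)$ holds whenever $0<z<y$.

By monotonicity $Q_1(0)$ fails, so $P_1(\eta/2)$ holds. Suppose $P_1(y)$ holds for some $y>0$, and choose $z$ with $(y-\eta/2)_+<z<y$. Then $P_2(y)$ fails, so $Q_2(z)$ holds, so $Q_1(z)$ fails, and so $P_1(y+\eta/2)$ holds. Repeating this gives $P_1(y)$ for some $y\geq m$, which contradicts \cref{lem:crowd}. \qed
\end{proof}

The next lemma contains everything else that we need to know about stacks.

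\begin{lemma}\label{lem:ineq}
For $1\leq b<m$ and $0\leq a<m$,
\begin{gather}
\tfrac bm\,V(b+1,a)\leq V(b,a)\leq V(b+1,a),\label{eq:ride}\\
V(b,a)\geq m-a-S(a+1,b),\label{eq:buy}\\
V(b,a)\leq\frac{m}{\lfloor a/b\rfloor+1}\leq\frac{mb}{a+1},\label{eq:crowd}\\
V(b,a)+V(a+1,b)\leq m,\label{eq:pair}\\
V(b,a)\leq\max\bigl\{\tfrac bm\,S(b+1,a),\ S(b+1,a)-m+b\bigr\}.\label{eq:sprint}
\end{gather}
Moreover, if $k\geq1$ and $t\geq0$ are integers and $a\geq k(b+1)$, then
\begin{equation}\label{eq:gain}
V(b,a)\leq\max\Bigl\{b,\ \frac m{k+1}-2^{-t}\bigl(m-b-S(b+1,a+t)\bigr)\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Lower bounds.} Let $0<z<V(b+1,a)$ and $0<g<bz/m$, and offer $z-g$ at $(b,a,T_g)$. The own child has stack $T_z$ and is winning. The foreign child has $D(s)\leq gs/z<bs/m$ and satisfies (F). This proves the left half of \eqref{eq:ride}.

Next let $V(a+1,b)<y'<y$, let $g>0$ satisfy $g+y<V(b+1,a)$, and offer $y$ at $(b,a,T_g)$. The own child is winning. Since $(a+1,b,T_{y'})$ is not winning, \cref{lem:dual} shows that $(b,a+1,\st{-y,+\infty})$ is winning. By monotonicity, so is the foreign child. Hence $V(b,a)\geq V(b+1,a)-V(a+1,b)$. Iterating up to $V(m,a)=m-a$ gives \eqref{eq:buy}.

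\emph{Upper bounds.} These are trivial if $V(b,a)=0$, so let $(b,a,T_g)$ be winning. By \eqref{eq:copies}, $g<m/(k+1)$ whenever $a\geq kb$, which gives \eqref{eq:crowd}. Follow winning foreign children from $(b,a,T_g)$ until (F) holds. Let $y_0,\ldots,y_{r-1}$ be the offers along the way, where $1\leq r\leq m-a$, and put $L_t=y_0+\cdots+y_{t-1}$ and $L=L_r$. The own children
\begin{equation}\label{eq:children}
(b+1,\ a+t,\ \st{+y_t,-L_t,T_g}),\qquad 0\leq t<r,
\end{equation}
are winning. By monotonicity, $y_t\leq V(b+1,a+t)$ and $g+y_0\leq V(b+1,a)$. This proves the right half of \eqref{eq:ride} and shows that $L+g\leq S(b+1,a)$.

If $y_0\geq V(a+1,b)$, then $g+V(a+1,b)\leq g+y_0\leq m$. Otherwise let $y_0<z<V(a+1,b)$. The positions $(a+1,b,T_z)$ and $(b,a+1,\st{-y_0,T_g})$ are both winning, and their functions $D$ sum to at least $s$ for $s\leq z+g$. So $z+g<m$ by \cref{lem:crowd}. This proves \eqref{eq:pair}.

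The final stack has $D(s)=\min\{(s-L)_+,g\}$ and satisfies (F). If $L+g\leq m$, then $s=L+g$ gives $g<b(L+g)/m$. Otherwise $s=m$ gives $L>m-b$. As $L+g\leq S(b+1,a)$, these two cases prove \eqref{eq:sprint}.

For \eqref{eq:gain}, we may assume $g\geq b$. This excludes the first case, so $L>m-b$. Let $\Delta=m/(k+1)-g>0$. Suppose $y_t\geq\max\{L_t,\Delta\}$ for some $t$. Then the stack in \eqref{eq:children} has $D(s)\geq s/2$ for $s\leq y_t+L_t+g$, and $D(s)=y_t+g\geq m/(k+1)$ for larger $s$. This contradicts \eqref{eq:copies}. Therefore $L_{t+1}\leq L_t+\max\{L_t,\Delta\}$, and so $L_t\leq2^t\Delta$ for $t\leq r$. For every $t\geq0$ it follows that
\[
m-b<L\leq2^t\Delta+S(b+1,a+t),
\]
which rearranges to \eqref{eq:gain}. \qed
\end{proof}

\begin{proof}[of \cref{thm:main}, part 1]
By \eqref{eq:ride} and $V(m,a)=m-a$, the numbers $w_1,\ldots,w_m$ are positive. By \eqref{eq:buy} with $(b,a)=(1,0)$, they sum to at least $m$. For small $\delta$, \cref{lem:attack} and $u_j\geq0$ give $u_j\geq w_j-\varepsilon/n$ for every $j$, whatever the earlier contracts are. Since $\sum_ju_j\leq m\leq\sum_jw_j$, every equilibrium also has $u_j\leq w_j+\varepsilon$. As equilibria exist and $\varepsilon$ is arbitrary, $\sum_jw_j=m$. \qed
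\end{proof}

\subsection{Large Markets}
It remains to estimate $V$ as $m\to\infty$. The difficulty is that \eqref{eq:sprint} bounds the value of $b$ members in terms of $b+1$ members, so even $V(1,1)$ depends on coalitions of all sizes. We first show that a coalition is worth little when it is outnumbered by a large constant factor. We then reduce the factor to one. Below, implied constants may depend on the integers that are called fixed.

\begin{lemma}\label{lem:cone}
There is an integer $K\geq1$ such that $S(b,K(b+r+1))=O(m^{-r})$ for all fixed $b\geq1$ and $r\geq0$.
\end{lemma}
\begin{proof}
Let $m$ be large. Put $\Phi(u)=e^u$ for $u\leq0$ and $\Phi(u)=1+u$ for $u\geq0$. This function is increasing, and $\Phi(u)\geq1+u$ for all $u$. For real $p>0$, let $H(b,p)$ be the statement
\[
S(b,a)\leq m\,\Phi\bigl(b\ln(p/a)\bigr)\qquad\text{for all integers }a\geq1.
\]
It remains true when $p$ increases. We prove $H(b,Kb)$ for all $b\leq m/1000$, working downward in $b$.

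\emph{The start.} If $m/2\leq a,b<m$, then $V(b,a)\leq m-a\leq b$ by \eqref{eq:ride}. It follows that $V(b,a)\leq\frac bmS(b+1,a)$: this is \eqref{eq:sprint} if $S(b+1,a)\leq m$, and is trivial otherwise. Starting from $V(m,a)\leq21^{m-a}$ and summing a geometric series at each step, we get for $a\geq m/2$ that
\[
V(\lceil m/2\rceil,a)\leq21^{m-a}\prod_{i=1}^{\lfloor m/2\rfloor}\frac{21}{20}\Bigl(1-\frac im\Bigr)\leq21^{m-a}\,e^{1-m/10}.
\]
Let $b_0=\lfloor m/1000\rfloor$ and $p_{b_0}=\lceil0.98m\rceil$. Since $0.02\ln21<0.061$, this bound and \eqref{eq:ride} give $S(b_0,p_{b_0})\leq me^{-m/30}$. Now $H(b_0,p_{b_0})$ follows. For $p_{b_0}\leq a<m$ we use $0.98^{m/1000}\geq e^{-m/30}$, and for $a<p_{b_0}$ we use that \eqref{eq:crowd} implies
\begin{equation}\label{eq:log}
\sum_{a\leq a'<a''}V(b,a')\leq mb\ln(a''/a)\qquad\text{for integers }1\leq a\leq a''.
\end{equation}

\emph{The step.} Suppose $H(b+1,p)$ holds with $p\geq2$, and that
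\[
\tau:=\frac{p+2b}m+\frac1{p-1}\leq1.
\]
We show $H(b,p')$ for $p'=p\,e^{-(1-\tau)/b}$. Write $u=b\ln(p/a)$, so that $b\ln(p'/a)=u+\tau-1$.

For $a\geq p$ we have $S(b+1,a)\leq m(p/a)^{b+1}\leq m$, so \eqref{eq:sprint} gives $V(b,a)\leq b(p/a)^{b+1}$. Bounding the sum by its first term plus an integral,
\[
S(b,a)\leq(b+p)(p/a)^b\leq m\tau e^u\leq m\,e^{u+\tau-1}=m\,\Phi(u+\tau-1).
\]
For $a<p$, let $a^*=\lceil p\rceil-1$. By \eqref{eq:sprint}, $V(b,a^*)\leq b+m(b+1)\ln(p/a^*)$, and we have just seen that $S(b,a^*+1)\leq b+p$. Using \eqref{eq:log} and $\ln(p/a^*)\leq1/(p-1)$,
\[
S(b,a)\leq mb\ln\frac{a^*}a+m(b+1)\ln\frac p{a^*}+2b+p\leq m(u+\tau)\leq m\,\Phi(u+\tau-1).
\]

\emph{The iteration.} For $b=b_0-1,\ldots,1$, let $\tau_b$ be the value of $\tau$ for $p=p_{b+1}$, and put
\[
p_b=\max\bigl\{500b,\ p_{b+1}\,e^{-(1-\tau_b)/b}\bigr\}.
\]
By induction, $500(b+1)\leq p_{b+1}\leq p_{b_0}$, so $\tau_b\leq0.99$ and $H(b,p_b)$ holds. As $1+1/b\leq e^{1/b}$, we have $p_b/b\leq e^{\tau_b/b}\,p_{b+1}/(b+1)$. Hence, uniformly in $b$ and $m$,
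\begin{equation}\label{eq:ratio}
\frac{p_b}b=O\Bigl(\exp\sum_{i=b}^{b_0-1}\frac{\tau_i}i\Bigr).
\end{equation}
Inserting $\tau_i\leq0.99$ gives $p_b/m=O((b/m)^{0.01})$. Therefore $\tau_b=O((b/m)^{0.01}+1/b)$, and so $\sum_{i<b_0}\tau_i/i=O(1)$. A second use of \eqref{eq:ratio} gives $p_b\leq Kb$ for an absolute constant $K$.

\emph{The conclusion.} Fix $b$ and $r$, and let $c=b+r+1$. For all $a\geq Kc$ we have $S(c,a)\leq m(Kc/a)^c\leq m$. By \eqref{eq:ride} and \eqref{eq:sprint}, these $a$ satisfy $V(i-1,a)\leq\frac{i-1}mS(i,a)$ for $2\leq i\leq c$. Summing over $a$, downward induction on $i$ gives $S(i,a)=O(m^{1-c+i}a^{-i})$, uniformly in $a\geq Kc$. The case $i=b$ is the claim. \qed
\end{proof}

\begin{lemma}\label{lem:majority}
For every fixed $b\geq1$, we have $S(b,b+1)=o(m)$.
\end{lemma}
\begin{proof}
Let $v(b,a)=\limsup_{m\to\infty}V(b,a)/m$ and $\sigma(b,a)=\sum_{a'\geq a}v(b,a')$. By \cref{lem:cone} with $r=0$, we have $\sigma(b,K(b+1))=0$ and $\limsup_mS(b,a)/m\leq\sigma(b,a)$. Passing to the limit in \eqref{eq:ride} and \eqref{eq:sprint} gives $v(b,a)\leq\min\{v(b+1,a),(\sigma(b+1,a)-1)_+\}$. We sum this over $a'\geq a$, using the first bound before the last index $a'$ with $\sigma(b+1,a')>1$, if there is one, and the second bound elsewhere. The result is
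\begin{equation}\label{eq:mass}
\sigma(b,a)\leq(\sigma(b+1,a)-1)_+ .
\end{equation}
We prove by downward induction on $k=K,\ldots,1$ that $\sigma(b,k(b+1))=0$ for all $b$. The case $k=1$ is the lemma. Assume the statement for $q=k+1$.

By \eqref{eq:crowd}, $v(b,a)\leq1/q$ for $a\geq kb$. Let $E_b$ be the least real $E\geq k(b+1)$ such that
\begin{equation}\label{eq:edge}
\sigma(b,a)\leq(E-a)_+/q\qquad\text{for all integers }a\geq kb.
\end{equation}
Because $v(b,a)\leq1/q$ in this range, it suffices to check \eqref{eq:edge} for $a\geq k(b+1)$. Put $\xi_b=E_b-k(b+1)$. The induction hypothesis gives $E_b\leq q(b+1)$, so $0\leq\xi_b\leq b+1$. We must show that $\xi_b=0$. By \eqref{eq:mass}, $E_b\leq\max\{E_{b+1}-q,\,k(b+1)\}$, that is,
\begin{equation}\label{eq:one}
\xi_b\leq(\xi_{b+1}-1)_+ .
\end{equation}

Over two steps we can do strictly better. Suppose $\xi_{b+2}\geq3$, and put $E=E_{b+2}$, $t=q+2$ and $a_1=\lfloor E-q\rfloor-1$. Then $a_1\geq k(b+2)$ and $E_{b+1}\leq E-q$. Also $a_1+t>E$, so $\sigma(b+2,a_1+t)=0$, and \eqref{eq:gain} gives $v(b+1,a_1)\leq1/q-2^{-t}$. Moreover, $\sigma(b+1,a_1+1)\leq(E-q-a_1-1)/q<1$. Adding these bounds and the bound $1/q$ for the remaining terms,
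\[
\sigma(b+1,a)\leq\frac{E-q-a}q-2^{-t}\qquad\text{for }k(b+1)\leq a\leq a_1,
\]
while $\sigma(b+1,a)<1$ for $a>a_1$. Let $\gamma=q2^{-t}$. By \eqref{eq:mass}, $\sigma(b,a)\leq(E-2q-\gamma-a)_+/q$ for all $a\geq k(b+1)$. Hence
\begin{equation}\label{eq:two}
\xi_b\leq(\xi_{b+2}-2-\gamma)_+\qquad\text{whenever }\xi_{b+2}\geq3.
\end{equation}
If some $\xi_b$ is positive, then \eqref{eq:one} gives $\xi_i\geq3$ for all $i\geq b+3$. Then \eqref{eq:two} gives $\xi_{i+2}\geq\xi_i+2+\gamma$ for all these $i$. As $\gamma>0$ does not depend on $i$, this contradicts $\xi_i\leq i+1$. \qed
\end{proof}

\begin{proof}[of \cref{thm:main}, part 2]
For $m=2$ we have $V(2,1)=S(2,1)=1$, so \eqref{eq:ride} and \eqref{eq:sprint} give $w_2=\frac12$, and hence $w_1=\frac32$.

Now let $m\to\infty$. Each estimate below holds for every fixed $b$. By \eqref{eq:pair}, $V(b+1,b)+V(b+1,b+1)\leq m$, so \eqref{eq:sprint} gives
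\begin{equation}\label{eq:diag}
V(b,b)\leq b+S(b+1,b+2).
\end{equation}
With \cref{lem:majority}, this shows that $S(b,b)=o(m)$. Thus $S(b+1,b+1)\leq m$ for large $m$, and \eqref{eq:ride} and \eqref{eq:sprint} give
\begin{equation}\label{eq:sandwich}
\tfrac bm\,V(b+1,a)\leq V(b,a)\leq\tfrac bm\,S(b+1,a)\qquad\text{for }a\geq b+1.
\end{equation}
We apply the upper bound to the boundedly many indices below $K(b+r+1)$, and \cref{lem:cone} to the rest. For fixed $a\geq b+1$ and fixed $r$, this yields
\begin{equation}\label{eq:boot}
S(b,a)=O\bigl(S(b+1,a)/m+m^{-r}\bigr).
\end{equation}
First, \eqref{eq:boot} gives $S(b,b+1)=o(1)$. Then \eqref{eq:diag} gives $S(b,b)=O(1)$. Then \eqref{eq:boot} and induction on $i$ give $S(b,b+i)=O(m^{-i})$ for every fixed $i\geq0$. By \eqref{eq:ride}, \eqref{eq:buy} and \eqref{eq:diag},
\[
\tfrac bm\bigl(m-b-S(b+1,b+1)\bigr)\leq V(b,b)\leq b+S(b+1,b+2),
\]
so $V(b,b)=b+O(1/m)$. For fixed $i\geq1$, \eqref{eq:sandwich} says that $V(b,b+i)=\frac bmV(b+1,b+i)+O(m^{-i-1})$. By induction on $i$,
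\[
V(b,b+i)=\frac{b(b+1)\cdots(b+i)}{m^i}+O(m^{-i-1}).
\]
Taking $b=1$ and $i=j-2$ gives the formula for $w_j$. Finally, $\sum_{j\geq3}w_j=S(1,2)=O(1/m)$, and the estimate for $w_1$ follows from $\sum_jw_j=m$. \qed
\end{proof}

The first vendor succeeds by threatening price wars at prices that are low but positive. Such a price leaves a rival almost nothing, and still raises the money to pay those who fight the war. The attack is much weaker if these prices are unavailable.

\begin{proposition}[Coarse Prices]\label{prop:coarse}
Suppose all asks are restricted to $0$ and the multiples of $\delta$ in $[x_0,1]$, where $0<x_0\leq1$. Then every equilibrium of the game with commitments has $u_j\geq x_0-n\delta$ for all $j\leq m$. In particular, if the only asks are $0$ and $1$, then $u_1\leq1+mn\delta$.
\end{proposition}
\begin{proof}
Assume $g=x_0-n\delta>0$. Vendor $j$ uses the procedure of \cref{lem:attack} with every offer equal to $\delta$. It stops as in (F) at the first refusal, and as in (C), with $x=1$, on reaching $m$ members. After a refusal by $k$, either the price is $0$ and $k$ is short, or the pool holds at least $x_0$ and no member is short. With $m$ members, the remaining vendors sign as before, and the pool holds at least $m-j+1\geq1$, so nobody is short. Every leaf therefore has a good outcome, and the induction in \cref{lem:attack} gives $u_j\geq g$. The last claim follows from $\sum_ju_j\leq m$. \qed
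\end{proof}

Coarse prices protect the vendors from the first mover, but with the asks $0$ and $1$ the buyers still lose their surplus. Protecting the buyers would take some other change, and our analysis does not cover buyers who commit or who discount time. Nor does it cover vendors who hold collateral, randomize, or are paid their own asks. Finally, \cref{lem:majority} passes to a limit, so we obtain no explicit constants in the asymptotic estimates. It would be interesting to know how quickly the second vendor's share approaches $1$.

\begin{thebibliography}{99}
\bibitem{sellers} Babaioff, M., Grofman, Y., Lucier, B., Saxena, R.R.: On competing sellers with substitutable goods. arXiv:2611.06595 (2026)
\bibitem{votes} Chen, Y., Z\'apal, J.: Sequential vote buying. CERGE-EI Working Paper 692 (2021)
\bibitem{flash} Daian, P., Goldfeder, S., Kell, T., Li, Y., Zhao, X., Bentov, I., Breidenbach, L., Juels, A.: Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability. In: IEEE Symposium on Security and Privacy (2020)
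\bibitem{reaction} Gudmundsson, J., Hougaard, J.L.: Smart contracts and reaction-function games. arXiv:2506.14413 (2025)
\bibitem{has} Hall-Andersen, M., Schwartzbach, N.I.: Game theory on the blockchain: a model for games with smart contracts. In: SAGT (2021). arXiv:2107.04393
\bibitem{race} Harris, C., Vickers, J.: Perfect equilibrium in a model of a race. Review of Economic Studies 52(2) (1985)
\bibitem{howard} Howard, N.: Paradoxes of Rationality: Theory of Metagames and Political Behavior. MIT Press (1971)
\bibitem{loyalty} Iaryczower, M., Oliveros, S.: Competing for loyalty: The dynamics of rallying support. American Economic Review 107(10), 2990--3005 (2017)
\bibitem{kalai} Kalai, A.T., Kalai, E., Lehrer, E., Samet, D.: A commitment folk theorem. Games and Economic Behavior 69(1) (2010)
\bibitem{kamien} Kamien, M.I., Zang, I.: The limits of monopolization through acquisition. Quarterly Journal of Economics 105(2) (1990)
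\bibitem{ecai} Landis, D., Schwartzbach, N.I.: Stackelberg attacks on auctions and blockchain transaction fee mechanisms. In: ECAI (2023). arXiv:2305.02178
\bibitem{popsicle} Landis, D., Schwartzbach, N.I.: Optimal MEV extraction using absolute commitments. arXiv:2410.13624 (2024)
\bibitem{aamas} Landis, D., Schwartzbach, N.I.: Which games are unaffected by absolute commitments? In: AAMAS (2024). arXiv:2305.04373
\bibitem{richman} Lazarus, A.J., Loeb, D.E., Propp, J.G., Stromquist, W.R., Ullman, D.H.: Combinatorial games under auction play. Games and Economic Behavior 27(2) (1999)
\bibitem{transfers} Sauerberg, N., Oesterheld, C.: Computing optimal commitments to strategies and outcome-conditional utility transfers. arXiv:2402.06626 (2024)
\bibitem{stigler} Stigler, G.J.: Monopoly and oligopoly by merger. American Economic Review 40(2) (1950)
\bibitem{tennenholtz} Tennenholtz, M.: Program equilibrium. Games and Economic Behavior 49(2) (2004)
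\end{thebibliography}
\end{document}
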